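\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{array}
\newcolumntype{C}[1]{>{\centering\arraybackslash}m{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}[1]{\mathbb{E}[#1]}
\newcommand{\Prob}[1]{\mathbb{P}[#1]}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sR}{\mathsf{R}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Achievability Bound for Variable-Length Codes with Bursty Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chen, Yavas, and Kostina's non-asymptotic achievability bound for variable-length codes over a discrete memoryless channel with an odd number $L \geq 3$ of noiseless feedback bursts. Their code alternates between sending data and confirming the receiver's estimate. We represent each confirmation phase as a one-bit link that either works perfectly or is stuck at ``accept'' or at ``reject.'' A wrong estimate can be delivered only in the first round that is stuck at ``accept,'' and the index of that round is independent of the data. The bounds on the error probability and on the expected decoding time then take one short computation each, with no conditioning on the history of right and wrong estimates. The proof identifies the error bound as the random-coding union bound averaged over an independent random blocklength. It also gives a bound on the expected decoding time that is at least as tight as the original one.
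\end{abstract}

\section{Introduction}
A feedback link lets the length of a transmission adapt to the noise. Shannon \cite{shannon} shows that feedback leaves the capacity of a discrete memoryless channel (DMC) unchanged, but the gains in reliability and delay are large. Burnashev \cite{burnashev} determines the optimal error exponent of variable-length feedback codes. Yamamoto and Itoh \cite{YI} attain it by following each block of data with a confirmation phase, in which the transmitter tells the receiver whether its estimate is right. Polyanskiy \emph{et al.} \cite{PPV11} quantify the gains at finite blocklengths.

Practical systems offer few opportunities for feedback. Vakilinia \emph{et al.} \cite{vakilinia} and Yavas \emph{et al.} \cite{YKE} optimize the placement of finitely many stop-or-continue signals. Chen \emph{et al.} \cite{CYK} allow $L$ feedback bursts of unrestricted content and call the resulting codes variable-length bursty-feedback (VLBF) codes. Their main theorem bounds the error probability and the expected decoding time of a Yamamoto--Itoh code whose receiver retains the data from rejected rounds. Yavas and Tan \cite{YT} prove a different bound for a related code with one confirmation phase and random phase lengths. To our knowledge, the proof in \cite{CYK} is the only earlier proof of the VLBF bound.

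Retaining old data makes the successive estimates dependent, and hence also the outcomes of the confirmation phases. Chen \emph{et al.} handle this dependence by conditioning. To bound the probability of an error in round $j$, they condition on the $j$-th estimate being wrong, expand over the $2^{j-1}$ patterns of right and wrong earlier estimates, pass to the worst pattern, and factor the resulting probability. They invoke the same argument twice more for the decoding time.

In this work, we prove the same theorem, for the same code and all values of its parameters, with one coupling in place of that argument. We realize each confirmation phase as a noiseless one-bit link that is sometimes stuck. The first round $K$ stuck at ``accept'' is independent of all the estimates, and it is the only round in which an error can occur. The error probability is therefore at most that of the $K$-th estimate, and the dependence among the estimates never has to be examined. Table~\ref{tab:compare} compares the two proofs.

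\begin{table}[!htbp]
\centering
\caption{Comparison of the two proofs}
\label{tab:compare}
\begin{tabular}{|C{1.6cm}|C{3.1cm}|C{2.7cm}|}
\hline
 & Chen \emph{et al.} \cite{CYK} & This work \\
\hline
Error event & one event per round, each bounded by conditioning & contained in the single event $\{\hat W_K \neq W\}$ \\
\hline
Earlier rounds & sum and maximum over $2^{j-1}$ patterns & the distribution of $K$ \\
\hline
Decoding time & two more uses of the pattern argument & two independent events \\
\hline
\end{tabular}
\end{table}

The tools behind the coupling are classical. The stuck link is the defective memory cell of Kuznetsov and Tsybakov \cite{KT}, with the defect unknown to both terminals. Writing a channel as a mixture with a component that ignores the input is Doeblin's decomposition; see Makur and Singh \cite{MS}. For stop-feedback codes with a noisy reverse link, \"Ostman \emph{et al.} \cite{ODDS} treat the stop signal and its detector as a binary asymmetric channel, and \"Ostman \cite{ostman} weights the events of an uninterrupted transmission by the probability that no false stop has occurred. We take a similar view of the forward confirmation signal. Our contribution is to use the stuck-link representation to locate the error at an independent random round.

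Section~\ref{sec:problem} recalls the definition of VLBF codes. Section~\ref{sec:main} states and proves the bound. Section~\ref{sec:bsc} illustrates the coupling over the binary symmetric channel (BSC).

\section{Problem Statement}\label{sec:problem}
\subsection{Notation}
We write $[n]$ for $\{1,\dots,n\}$, $x^n$ for $(x_1,\dots,x_n)$, and $P^n$ for the $n$-fold product of a distribution $P$. The indicator of an event is $1\{\cdot\}$. An empty product equals $1$.

\subsection{Channel Model}
The channel is a DMC $P_{Y|X}$ with finite input alphabet $\mc X$ and finite output alphabet $\mc Y$.\footnote{The proof also covers countable alphabets, where the variable $U$ that it constructs may take infinitely many values. The mean of the bounded vector $(\E{\tau | U}, \Prob{\hat W \neq W | U}) \in \mathbb{R}^2$ lies in the convex hull of its range, so by Carath\'eodory's theorem $U$ can be replaced by a variable with at most three values, as in \cite{PPV11}.} Given the current input $X_n$ and everything that precedes it, the output $Y_n$ has distribution $P_{Y|X=X_n}$.

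\subsection{VLBF Codes}
\begin{definition}[{\cite[Def.~1]{CYK}}]\label{def:code}
Let the message $W$ be uniform on $[M]$, and let the feedback times $n_1 < \dots < n_L$ be positive integers. An $(N,L,M,\epsilon)$-VLBF code consists of
\begin{enumerate}
\item a finite-valued random variable $U$, independent of $W$ and known to both terminals;
\item encoders $X_n = \mathsf f_n(U,W,Y^{h(n-1)})$ for $n \in [n_L]$, where $h(n)$ is the largest element of $\{0,n_1,\dots,n_L\}$ not exceeding $n$;
\item a decoding time $\tau \in \{n_1,\dots,n_L\}$ such that each event $\{\tau = n_i\}$ is determined by $(U,Y^{n_i})$;
\item an estimate $\hat W = \mathsf g_\tau(U,Y^\tau) \in [M]$,
\end{enumerate}
which together satisfy $\E{\tau} \leq N$ and $\Prob{\hat W \neq W} \leq \epsilon$.
\end{definition}

\section{The Achievability Bound and Its Proof}\label{sec:main}
The bound is stated in terms of two standard quantities. The first is the random-coding union (RCU) bound of Polyanskiy \emph{et al.} \cite{PPV10}. Fix an input distribution $P_X$, let $P_Y$ be the induced output distribution, and let $\imath(x^n;y^n) = \sum_{i=1}^n \log \frac{P_{Y|X}(y_i|x_i)}{P_Y(y_i)}$. Let $Y^n$ be the channel output for the input $X^n \sim P_X^n$, and let $\bar X^n \sim P_X^n$ be independent of both. Define
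\begin{align}
&\mathrm{rcu}(n,M) \triangleq \mathbb E\big[\min\big\{1,\,(M-1) \notag \\
&\qquad \cdot \Prob{\imath(\bar X^n;Y^n) \geq \imath(X^n;Y^n) \mid X^n,Y^n}\big\}\big]. \label{eq:rcu}
\end{align}
If $M$ codewords are drawn independently from $P_X^n$, then maximum likelihood decoding fails with probability at most $\mathrm{rcu}(n,M)$, averaged over the codebook. Indeed, a failure requires one of the other $M-1$ codewords to be at least as likely as the transmitted one, and \eqref{eq:rcu} is the union bound applied given $(X^n,Y^n)$.

The second quantity concerns randomized tests between distributions $P_\sA$ and $P_\sR$, with outcome $B \in \{\sA,\sR\}$ (accept or reject). Define
\begin{align}
\beta_\epsilon(P_\sA \| P_\sR) \triangleq \min\big\{P_\sR[B=\sA] \colon P_\sA[B=\sR] \leq \epsilon\big\}. \label{eq:beta}
\end{align}
Rejecting more often cannot increase $P_\sR[B=\sA]$, so some minimizing test has $P_\sA[B=\sR]=\epsilon$ exactly. We call such a test \emph{optimal at level $\epsilon$}. The test that ignores its observation and rejects with probability $\epsilon$ shows that
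\begin{align}
\epsilon + \beta_\epsilon(P_\sA \| P_\sR) \leq 1. \label{eq:blind}
\end{align}

\begin{theorem}[{Chen \emph{et al.} \cite[Th.~1]{CYK}}]\label{thm:main}
Let $L = 2k+1$ for an integer $k \geq 1$. Take any DMC $P_{Y|X}$, input distribution $P_X$, symbols $x_\sA, x_\sR \in \mc X$, positive integers $M$ and $n_1 < \dots < n_L$, and levels $\epsilon^{(1)},\dots,\epsilon^{(k)} \in (0,1)$. Put $n_0 = 0$ and $n_{L+1} = n_L$. For $j \in [k]$, let
\begin{align}
\beta^{(j)} \triangleq \beta_{\epsilon^{(j)}}\Big(P_{Y|X=x_\sA}^{\,n_{2j}-n_{2j-1}} \,\Big\|\, P_{Y|X=x_\sR}^{\,n_{2j}-n_{2j-1}}\Big),
\end{align}
and for $j \in [k+1]$, let
\begin{align}
m_j &\triangleq \sum_{i=1}^{j} (n_{2i-1}-n_{2i-2}), \qquad r_j \triangleq \mathrm{rcu}(m_j,M), \\
\pi_j &\triangleq \prod_{i=1}^{j-1} \max\{\epsilon^{(i)},\, 1-\beta^{(i)}\}.
\end{align}
Then there is an $(N,L,M,\epsilon)$-VLBF code with
\begin{align}
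N &\leq n_2 + \sum_{j=1}^{k} (n_{2j+2}-n_{2j}) \big(r_j(1-\beta^{(j)}) + \epsilon^{(j)}\big)\pi_j, \label{eq:time} \\
\epsilon &\leq \sum_{j=1}^{k} r_j \beta^{(j)} \pi_j + r_{k+1}\pi_{k+1}. \label{eq:error}
\end{align}
\end{theorem}

\begin{IEEEproof}
We use the code of \cite{CYK}, which has $k+1$ rounds. Draw $M$ codewords independently from $P_X^{m_{k+1}}$.
\begin{itemize}
\item In communication phase $j \in [k+1]$, at times $n_{2j-2} < n \leq n_{2j-1}$, the transmitter sends the next symbols of codeword $W$. The receiver forms the maximum likelihood estimate $\hat W_j$ from the $m_j$ outputs of the communication phases so far, breaking ties by index.
\item In confirmation phase $j \in [k]$, at times $n_{2j-1} < n \leq n_{2j}$, the transmitter knows $\hat W_j$ from the feedback. It repeats the symbol $x_{C_j}$, where $C_j = \sA$ if $\hat W_j = W$ and $C_j = \sR$ otherwise. The receiver applies an optimal test at level $\epsilon^{(j)}$ to the outputs of this phase and obtains $B_j \in \{\sA,\sR\}$.
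\end{itemize}
Put $B_{k+1} = \sA$, let $J$ be the first $j$ with $B_j = \sA$, and set $\tau = n_{2J}$ and $\hat W = \hat W_J$. The variable $U$ holds the codebook and, drawn independently in advance, each test's answer to each possible observation, so it is finite-valued. As in Definition~\ref{def:code}, the encoder is defined up to time $n_L$ whatever the value of $\tau$. Thus every $\hat W_j$ is defined and is the estimate of an ordinary random block code of length $m_j$, which gives $\Prob{\hat W_j \neq W} \leq r_j$.

\emph{Coupling:} Confirmation phase $j$, with its test, is one use of a binary channel $C_j \to B_j$ that turns $\sR$ into $\sA$ with probability $\beta^{(j)}$ and $\sA$ into $\sR$ with probability $\epsilon^{(j)}$. Its randomness is fresh, and its outputs enter no estimate and no other test. The joint distribution of the message, the estimates, and the $B_j$ is therefore unchanged if we realize these channels as follows. Draw states $S_1,\dots,S_k \in \{\sA,\sR,*\}$, independently of each other and of $(W,\hat W_1,\dots,\hat W_{k+1})$, with
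\begin{align}
\Prob{S_j = \sA} = \beta^{(j)}, \qquad \Prob{S_j = \sR} = \epsilon^{(j)},
\end{align}
which is possible by \eqref{eq:blind}. Set
\begin{align}
B_j = \begin{cases} C_j & \text{if } S_j = * \quad \text{(the link works)}, \\ S_j & \text{if } S_j \neq * \quad \text{(the link is stuck)}. \end{cases}
\end{align}
Put $S_{k+1} = \sA$, and let $K$ be the first $j$ with $S_j = \sA$. Again by \eqref{eq:blind},
\begin{align}
\Prob{K \geq j} = \prod_{i=1}^{j-1}(1-\beta^{(i)}) = \pi_j, \quad j \in [k+1]. \label{eq:K}
\end{align}

\emph{Error probability:} A wrong estimate is accepted only in a round with $S_j = \sA$, and the receiver never continues past the first such round. Hence $\hat W \neq W$ implies $J = K$. Since $K$ is independent of the message and the estimates,
\begin{align}
\Prob{\hat W \neq W} \leq \Prob{\hat W_K \neq W} \leq \sum_{j=1}^{k+1} r_j \,\Prob{K=j}. \label{eq:mixture}
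\end{align}
This is \eqref{eq:error}, because $\Prob{K=j}$ equals $\beta^{(j)}\pi_j$ for $j \leq k$ and $\pi_{k+1}$ for $j = k+1$.

\emph{Expected decoding time:} For $j \in [k]$, the event $J > j$ requires both $K \geq j$ and $B_j = \sR$. The former depends only on $S_1,\dots,S_{j-1}$ and the latter only on $(S_j,C_j)$, so they are independent, and
\begin{align}
\Prob{J > j} \leq \pi_j \Prob{B_j = \sR} \leq \pi_j \big(r_j(1-\beta^{(j)}) + \epsilon^{(j)}\big).
\end{align}
Taking expectations in $\tau = n_2 + \sum_{j=1}^k (n_{2j+2}-n_{2j}) 1\{J > j\}$ gives \eqref{eq:time}.
\end{IEEEproof}

By \eqref{eq:mixture}, the right side of \eqref{eq:error} is exactly $\E{\mathrm{rcu}(m_K,M)}$. Here $K$ is the round in which the receiver would stop if the transmitter signaled ``reject'' in every confirmation phase.

The coupling also tightens \eqref{eq:time}. This refinement is not needed for Theorem~\ref{thm:main}.

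\begin{proposition}\label{prop:time}
In the setting of Theorem~\ref{thm:main}, let $q_0 = 1$ and
\begin{align}
q_j \triangleq \epsilon^{(j)} q_{j-1} + (1-\epsilon^{(j)}-\beta^{(j)})\, r_j \pi_j, \quad j \in [k].
\end{align}
The code above satisfies \eqref{eq:error} and
\begin{align}
\E{\tau} \leq n_2 + \sum_{j=1}^{k} (n_{2j+2}-n_{2j})\, q_j, \label{eq:time2}
\end{align}
and the right side of \eqref{eq:time2} is at most that of \eqref{eq:time}.
\end{proposition}

\begin{IEEEproof}
For $j \in [k]$, we have
\begin{align}
\{J > j\} \subseteq{}& \{J > j-1,\ S_j = \sR\} \notag \\
&\cup \{K \geq j,\ S_j = *,\ \hat W_j \neq W\}.
\end{align}
Within each event on the right, the listed conditions are independent. Induction gives $\Prob{J > j} \leq q_j$, and \eqref{eq:time2} follows. For the comparison, note that $q_0 = \pi_1$. If $q_{j-1} \leq \pi_j$, then
\begin{align}
q_j \leq \big(\epsilon^{(j)} + (1-\epsilon^{(j)}-\beta^{(j)})\, r_j\big)\pi_j \leq \pi_{j+1}, \label{eq:compare}
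\end{align}
because $r_j \leq 1$. So \eqref{eq:compare} holds for all $j \in [k]$, and its middle expression is at most the coefficient of $n_{2j+2}-n_{2j}$ in \eqref{eq:time}.
\end{IEEEproof}

\section{Illustration over the BSC}\label{sec:bsc}
Over the BSC with crossover probability $p \in (0,\frac12)$, the states $S_j$ can be built symbol by symbol. Regard each channel use as stuck at $1$ with probability $p$, stuck at $0$ with probability $p$, and noiseless otherwise. Take $(x_\sA,x_\sR) = (1,0)$, and consider a confirmation phase of length $t$ whose test accepts when at least $\gamma \in [t]$ outputs equal $1$. This is a likelihood ratio test, so it is optimal at its own level by the Neyman--Pearson lemma.

Let $T_1$ and $T_0$ count the uses stuck at $1$ and at $0$. The receiver sees $T_1$ ones if $x_\sR$ is sent and $t - T_0 \geq T_1$ ones if $x_\sA$ is sent. The state of the phase is thus
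\begin{align}
S_j = \begin{cases}
\sA & \text{if } \gamma \leq T_1, \\
* & \text{if } T_1 < \gamma \leq t - T_0, \\
\sR & \text{if } t - T_0 < \gamma.
\end{cases}
\end{align}

For a small example, which is not optimized, take $p = 0.11$ and $L = 5$, and use a majority vote over $t = 3$ symbols in both confirmation phases. Then $\epsilon^{(j)} = \beta^{(j)} = 3p^2 - 2p^3 = 0.033638$. With coefficients rounded to four decimals, the error bound \eqref{eq:error} is the average
\begin{align}
\E{r_K} \approx 0.0336\, r_1 + 0.0325\, r_2 + 0.9339\, r_3.
\end{align}
The length $n_5 - n_4$ of the final phase has the coefficient $0.0325 + 0.9339\, r_2$ in \eqref{eq:time} and the coefficient $0.0011 + 0.0314\, r_1 + 0.9013\, r_2$ in \eqref{eq:time2}. The constant term falls because \eqref{eq:time2} records that a receiver whose first two estimates are right reaches the final phase only after two false rejections.

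\section{Conclusion}
We prove the VLBF achievability bound of Chen \emph{et al.} by treating each confirmation phase as a one-bit link that is occasionally stuck. The products in the bound are the tail probabilities of the first round stuck at ``accept,'' and the error bound is the mean of the RCU bound at that round.

The analysis uses two properties of the communication phases: the estimates do not depend on the confirmation outputs, and the $j$-th estimate is wrong with probability at most $r_j$. It therefore applies to any fixed codebook with a decoder for each prefix length $m_j$, once $r_j$ is replaced by that decoder's error probability. A natural next step is to optimize the feedback times under \eqref{eq:time2} and measure the resulting gain in rate.

\end{document}
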